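# FIXED SAMPLE SIZES AND THE ATTAINMENT OF THE CRAMÉR-RAO BOUND

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction

In 1951 Hodges and Lehmann [1] applied Wolfowitz's sequential form [2] of the Cramér-Rao inequality to five problems of estimation. Each time they found an estimate based on exactly $n$ observations which is minimax among sequential procedures with expected sample size at most $n$, and admissible among the bounded ones. Related results are due to Wolfowitz [3], Blyth [4] and Kiefer [5]. All five estimates attain the Cramér-Rao bound, which under regularity conditions is possible only in an exponential family [6]. One may ask whether this is a limitation of the method or the cause of the phenomenon. In which families can a reasonable estimate from a fixed sample withstand every sequential competitor that uses no more observations on the average?

We answer this question for quadratic loss and smooth families of positive densities on a compact parameter interval; the exact assumptions are in section 2. In section 3 we show that if the family is not exponential, then *every* consistent sequence of fixed sample estimates is inadmissible for all large $n$. Some procedure taking $n-1$, $n$ or $n+1$ observations has, at every parameter value, both smaller risk and smaller expected sample size. In section 4 we construct, in every exponential family satisfying our assumptions, a consistent sequence of fixed sample estimates which for all large $n$ are admissible against all sequential competitors. Thus such sequences exist precisely when the Cramér-Rao bound can be attained. In section 5 we show that under the same assumptions a fixed sample size is not minimax for large $n$, whether or not the family is exponential.

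The closest earlier work known to us is that of Takeuchi and Akahira [7] and of Okamoto, Amari and Takeuchi [8]. They showed that sequential sampling can remove from the second order variance of the bias corrected maximum likelihood estimate the term due to Efron's curvature [9]. These are asymptotic comparisons among estimates having regular expansions. Here the domination is exact, and the estimate to be improved is arbitrary: it may be superefficient, minimax, or Bayes for a prior which changes with $n$. For tests of a normal mean, the sequential admissibility of fixed sample procedures was studied by Brown, Cohen and Strawderman [10].

Several of our tools are borrowed. The reduction to a Bayes problem follows Wald [11]. The differential equation for a posterior variance used in section 3 may be found in Ekström, Karatzas and Vaicenavicius [12], and the rescaling which leads to it is modeled on Zalcman's lemma [13]. The use of analyticity to make a least favorable distribution discrete is familiar from Ghosh [14].

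## 2. Comparison with sequential procedures

Let $X_1,X_2,\dots$ be independent with density $p_\theta$ relative to a $\sigma$-finite measure $\mu$, where $\theta\in D=[a,b]$. Put
$$p^*(x)=\max_\theta p_\theta(x),\qquad B(x)=1+\max_\theta|\partial_\theta\log p_\theta(x)|+\max_\theta|\partial^2_\theta\log p_\theta(x)|.$$
We call the family *regular* if

- (i) for each $x$, $p_\theta(x)$ is positive and infinitely differentiable on $D$;
- (ii) $\int B^r p^*\,d\mu<\infty$ for every $r>0$;
- (iii) the Fisher information $I(\theta)$ is positive on $D$, and different values of $\theta$ give different distributions.

Regularity is assumed throughout. It permits two differentiations of $\int p_\theta\,d\mu$ under the integral sign. The family is *exponential* if, for almost all $x$ and all $\theta$,
$$(2.1)\qquad p_\theta(x)=p_a(x)\,e^{\eta T(x)-\psi(\eta)},\qquad \eta=\eta(\theta).$$

A procedure consists of a stopping time $N$ and an estimate, both possibly randomized. We write $R(\theta)$ for its mean squared error, and $\mathcal C_n$ for the class of all procedures with $E_\theta N\le n$ on $D$. Dividing the loss by a positive function $q(\theta)$ does not affect admissibility. We may and do assume that estimates take values in $D$. Then $R(\theta)$ and $E_\theta N$ are continuous whenever $N$ is bounded. Consistency means convergence in probability at each $\theta$. The letters $c,C$ denote positive constants which may change from line to line.

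It is convenient to identify an observation $x$ with its log likelihood $l_x(\theta)=\log[p_\theta(x)/p_a(x)]$, an element of the separable Banach space $C^2(D)$. Let $\mathcal S$ be the support of the distribution of $l_X$; by (i) it does not depend on $\theta$. Let $\mathcal S_k$ be the set of sums of $k$ elements of $\mathcal S$, repetitions allowed. Given a prior $\pi$, a finite measure $\nu$ and a continuous function $F$ on $D$, put
$$Q_F(d\theta)=\frac{e^{F}\pi(d\theta)}{\int e^F d\pi},\qquad h(F)=\frac{\int e^F d\nu}{\int e^F d\pi}.$$
Neither changes when a constant is added to $F$. If $F$ is the log likelihood of a sample, $Q_F$ is the posterior distribution. If sampling is charged at $\int E_\theta N\,d\nu$, then $h(F)$ is the conditional price of one more observation.

Finally, let $G_k(Q)$ be the variance of the posterior mean after $k$ observations when the prior is $Q$. This is the reduction of Bayes risk which those observations bring, and it is continuous in $Q$ in total variation.

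**LEMMA 1.** *Let $\delta$ be an estimate based on $n\ge1$ observations, let $r$ be a continuous function with $R_\delta\le r$, and let $k\ge1$. Suppose that no procedure with $n-1\le N\le n+k$ has $R(\theta)<r(\theta)$ and $E_\theta N<n$ for all $\theta$. Then there are a prior $\pi$ and a measure $\nu$, with $\nu(D)\le(b-a)^2$, such that $R_\delta=r$ on the support of $\pi$, $\delta$ is almost surely the posterior mean, and*
$$(2.2)\qquad h(F)\le G_1(Q_F)\quad\text{for all }F\in\mathcal S_{n-1},$$
$$(2.3)\qquad G_k(Q_F)\le k\,h(F)\quad\text{for all }F\in\mathcal S_{n}.$$

**PROOF.** The pairs $(R-r,\ E_\theta N-n)$ belonging to these procedures form a convex subset of $C(D)\times C(D)$. It misses the open cone of pairs of strictly negative functions. By the separation theorem there are nonnegative measures $\pi,\nu$, not both zero, such that
$$\int(R-r)\,d\pi+\int(E_\theta N-n)\,d\nu\ge0$$
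for every such procedure. Taking $N\equiv n-1$ shows that $\pi\ne0$, and we normalize $\pi$ to a probability. Taking $\delta$ shows that $R_\delta=r$ on the support of $\pi$, and that $\delta$ minimizes $\int R\,d\pi+\int E_\theta N\,d\nu$. In particular $\delta$ is the posterior mean.

Let $E$ refer to the marginal distribution of the observations, and let the estimate always be the posterior mean. Stopping after $n-1$ observations on a set $A$ changes the minimized quantity by $E[1_A(G_1-h)]$. Taking $k$ more observations on a set $A$ of samples of size $n$ changes it by $E[1_A(kh-G_k)]$. Hence (2.2) and (2.3) hold almost surely. Both sides are continuous in $F$, so they hold on all of $\mathcal S_{n-1}$ and $\mathcal S_n$ respectively. The expectation of (2.2) gives the bound on $\nu(D)$.

**LEMMA 2.** *Let $\theta,\theta'$ be independent with distribution $Q$. Then $G_1(Q)\le C\,E(\theta-\theta')^4$, where $C$ depends only on the family. If $Q_n$ have means tending to $\theta_*$, positive variances $v_n\to0$, and fourth central moments $O(v_n^2)$, then $G_1(Q_n)/v_n^2\to I(\theta_*)$.*

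**PROOF.** We have
$$(2.4)\qquad G_1(Q)=\int\frac{\gamma^2}{\bar p}\,d\mu,\qquad \bar p=Ep_\theta,\qquad \gamma=\tfrac12E[(\theta-\theta')(p_\theta-p_{\theta'})].$$
Since $|p_\theta-p_{\theta'}|\le\frac12B|\theta-\theta'|(p_\theta+p_{\theta'})$, the Schwarz inequality gives
$$\gamma^2/\bar p\le \tfrac14B^2E[(\theta-\theta')^4p_\theta]\le\tfrac14B^2p^*E(\theta-\theta')^4 .$$
This proves the first assertion and supplies a dominating function for the second. Under $Q_n$ the weights $(\theta-\theta')^2/(2v_n)$ have mean one and bounded second moments. Therefore, for each $x$, $\gamma/v_n\to\partial_\theta p_{\theta_*}$ and $\bar p\to p_{\theta_*}$. Dominated convergence completes the proof.

## 3. Estimates in families which are not exponential

**THEOREM 1.** *Let the family be regular and not exponential. Let $\delta_n$ be an estimate based on $n$ observations, and suppose the sequence consistent. Then for all sufficiently large $n$ there is a procedure with $N\in\{n-1,n,n+1\}$ such that*
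$$R(\theta)<R_{\delta_n}(\theta)\quad\text{and}\quad E_\theta N<n\qquad\text{for every }\theta\in D.$$

We shall argue by contradiction from (2.2) and (2.3). Nothing is known in advance about the priors which occur there, and the next lemma extracts what we need from consistency. In it, and in the proof of the theorem, $n$ may run through any infinite set of integers.

**LEMMA 3.** *If the posterior means for the priors $\pi_n$, based on $n$ observations, are consistent, then $n^{-1}\log\pi_n(J)\to0$ for every interval $J\subset D$ of positive length.*

**PROOF.** Fix the true value $\theta$. We first show that the posterior variance tends to zero in probability. Take $f_1,f_2\in\mathcal S$ and put $\phi=f_1-f_2$. Let $F$ be the log likelihood of $n-1$ observations, and set
$$m_n(f)=E_\theta\int\phi\,dQ_{F+f}.$$
The posterior mean of $\phi$ after $n$ observations is a bounded symmetric statistic whose conditional expectation given $X_i$ is $m_n(l_{X_i})$. By orthogonality of these projections [15], $n\operatorname{Var}_\theta m_n(l_X)\le\max\phi^2$. The derivative of $\int\phi\,dQ_{F+tf}$ in $t$ is the covariance of $\phi$ and $f$, so the $m_n$ are uniformly Lipschitz. As $f_1,f_2$ lie in the support of $l_X$, it follows that $m_n(f_1)-m_n(f_2)\to0$.

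Adding a bounded function to $F$ changes variances under $Q_F$ by a bounded factor. Hence
$$m_n(f_1)-m_n(f_2)=E_\theta\int_0^1\operatorname{Var}_{Q_{F+f_2+t\phi}}(\phi)\,dt\ \ge\ c\,E_\theta\operatorname{Var}_{Q_F}(\phi).$$
Thus the posterior variance of $\phi$ tends to zero in probability after $n-1$ observations, and therefore also after $n$. By (iii) the functions $\phi$ separate the points of $D$. By compactness, for each $\epsilon>0$ finitely many of them separate uniformly all pairs of points at distance at least $\epsilon$. So the posterior variance of the parameter tends to zero. By consistency the posterior concentrates at the true value.

Now divide $D$ into $k$ equal intervals $J_i$ with midpoints $\theta_i$. When $\theta_i$ is true, two events have probability tending to one. First, $J_i$ has posterior probability at least $\frac12$. Second, the log likelihood varies by at most $Cn/k^2$ on $J_i$ and its neighbors, with $C$ independent of $k$. This holds because its first derivative at $\theta_i$ is $o_P(n)$, while its second derivative is bounded by $\sum B(X_j)$. Consequently, for large $n$,
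$$\pi_n(J_{i\pm1})\le2e^{Cn/k^2}\pi_n(J_i).$$
Some $J_i$ has prior probability at least $1/k$, so each has at least $k^{-1}2^{-k}e^{-Cn/k}$. Since $k$ is arbitrary, the lemma follows.

**PROOF OF THEOREM 1.** Suppose the conclusion fails for infinitely many $n$. For these $n$, lemma 1 with $r=R_{\delta_n}$ and $k=1$ provides $\pi_n,\nu_n$, and lemma 3 applies.

*Step 1. A two-parameter set of likelihoods.* Suppose that for each interior $\theta$ the points $(f'(\theta),f''(\theta))$, $f\in\mathcal S$, were collinear. Their first coordinates are not all equal, because $I(\theta)>0$. So all differences $\phi$ of elements of $\mathcal S$ would satisfy one equation $\phi''=A(\theta)\phi'$ with $A$ continuous, together with $\phi(a)=0$. They would be multiples of a single function, and (2.1) would hold. Hence some three elements of $\mathcal S$ give noncollinear points for all $\theta$ near some interior $\theta_0$.

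The function $E_{\theta_0}l_X$ lies in the closed convex hull of $\mathcal S$ in $C^2(D)$. It has a unique maximum at $\theta_0$, where its second derivative is $-I(\theta_0)$. Approximate it by a finite convex combination $f_0=\sum\omega_if_i$ of elements of $\mathcal S$, with all $\omega_i>0$ and with the three elements just found among the $f_i$. Then $f_0$ has a unique maximum at a point $\theta_1$ near $\theta_0$, and $f_0''(\theta_1)<0$.

In the span of the differences $f_i-f_j$ choose $y$ and $z$ with $(y',y'')=(1,0)$ and $(z',z'')=(0,1)$ at $\theta_1$. On a small closed interval $J$ centered at $\theta_1$ we have $y'>0$ and $z=\chi(y)$, where $\chi''$ is continuous and positive. For a small fixed $\epsilon>0$ consider
$$(3.1)\qquad F=n(f_0+\alpha y+\beta z),\qquad|\alpha|,|\beta|\le\epsilon .$$
Each such $F$ is a combination of the $f_i$ with positive coefficients summing to $n$. Rounding the coefficients shows that, for large $n$, $F$ is within a bounded $C^2$ distance of $\mathcal S_n$, and also of $\mathcal S_{n-1}$.

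Moreover $F$ has a unique maximizer $\hat\theta(\alpha,\beta)$. It is interior to $J$, continuous in $(\alpha,\beta)$, and strictly increasing in $\alpha$ when $\beta=0$. For each $\epsilon'>0$ there is $c>0$ such that, for large $n$ and uniformly in (3.1),
$$(3.2)\qquad\int_{|\theta-\hat\theta|>\epsilon'}e^F\,d(\pi_n+\nu_n)\le e^{-cn}\int_Je^F\,d\pi_n .$$
Indeed, on the region of integration $F/n$ falls short of its maximum by a fixed amount, and $\pi_n+\nu_n$ has bounded mass. On the other hand, intervals of any fixed length have $\pi_n$-mass $e^{-o(n)}$ by lemma 3.

*Step 2. Choice of scale.* Let $K_n(s)=\log\int_Je^{nf_0+sy}d\pi_n$. By (3.2), $K_n''\to0$ uniformly on $|s|\le\epsilon n$, while $K_n'(\epsilon n/4)-K_n'(-\epsilon n/4)$ has a positive limit. Let $s_n$ maximize $(\epsilon n/2-|s|)K_n''(s)$ on $|s|\le\epsilon n/2$, and put
$$d_n=\epsilon n/2-|s_n|,\qquad\sigma_n^2=K_n''(s_n),\qquad y_n=K_n'(s_n).$$
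By the mean value theorem $d_n\sigma_n^2\ge c$. Hence $\sigma_n^2\ge c/n$, and $d_n\sigma_n\to\infty$ because $\sigma_n\to0$. By the choice of $s_n$,
$$(3.3)\qquad\sigma_n^{-2}K_n''(s_n+s/\sigma_n)\le\Big(1-\frac{|s|}{d_n\sigma_n}\Big)^{-1}\qquad\text{for }|s|<d_n\sigma_n .$$

Put $u=(y-y_n)/\sigma_n$ and $F_n^0=nf_0+s_ny-K_n(s_n)$. Let $\Pi_n$ and $\Lambda_n$ be the images under $u$ of the restrictions to $J$ of $e^{F_n^0}\pi_n$ and $\sigma_n^{-4}e^{F_n^0}\nu_n$. Then $\Pi_n$ is a probability with mean 0 and variance 1, and (3.3) gives $\limsup\int e^{su}d\Pi_n\le e^{s^2/2}$ for every $s$. Along a subsequence, $\Pi_n$ converges to some $\Pi$, together with all its exponential moments. We may also assume that the point $\theta_n\in J$ at which $y=y_n$ converges to some $\theta_*$. For $t\ge0$ put
$$M(s,t)=\int e^{su-tu^2/2}\,d\Pi,\qquad v=\partial_s^2\log M .$$
Then $v>0$ and $v(0,0)=1$, while $v(s,0)\le1$ by (3.3). Therefore
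$$(3.4)\qquad v(0,0)=1,\qquad v_s(0,0)=0 .$$

*Step 3. Passage to the limit.* Define on $D$
$$\zeta_n=\frac{z-\chi(y_n)-\chi'(y_n)(y-y_n)}{\chi''(y_n)\sigma_n^2},\qquad F_n=F_n^0+su-t\zeta_n .$$
On $J$ we have $\zeta_n\ge0$, and $\zeta_n\to u^2/2$ uniformly for bounded $u$. Since $\sigma_n^{-2}=O(n)$, there is $t_0>0$ with the following property. For each fixed real $s$ and each $t\in[0,t_0]$, the function $F_n$ is for large $n$ of the form (3.1), up to an additive constant.

Choose $e_n$ bounded in $C^2(D)$, with $e_n(\theta_n)=0$, so that $F_n+e_n$ is, up to a constant, in $\mathcal S_{n-1}$ or in $\mathcal S_n$, as we please. Then $e_n\to0$ uniformly on the part of $J$ where $u$ is bounded. By (3.2) the complement of $J$ contributes $O(e^{-cn})$ to the integrals below, which is negligible against every power of $\sigma_n$. On $J$, the quantity $(\theta-\theta_n)/\sigma_n$ is $O(|u|)$, and it tends to $u/y'(\theta_*)$ for bounded $u$.

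It follows that $\int e^{F_n+e_n}d\pi_n\to M(s,t)$. Also $Q_{F_n+e_n}$ has variance asymptotic to $\sigma_n^2v(s,t)/y'(\theta_*)^2$, and fourth central moment $O(\sigma_n^4)$. By lemma 2,
$$\sigma_n^{-4}G_1(Q_{F_n+e_n})\to\kappa\,v(s,t)^2,\qquad\kappa=I(\theta_*)/y'(\theta_*)^4>0 .$$

With $t=0$, (2.2) now shows that $\int e^{su}d\Lambda_n$ is bounded for every $s$. Along a further subsequence $\Lambda_n$ converges to a finite measure $\Lambda$, together with all its exponential moments. Applying (2.2) with one choice of $e_n$ and (2.3) with the other, we obtain opposite inequalities, and hence
$$(3.5)\qquad\int e^{su-tu^2/2}\,d\Lambda=\kappa\,M(s,t)\,v(s,t)^2\qquad\text{for all real }s\text{ and }0\le t\le t_0 .$$

*Step 4. The contradiction.* Both $M$ and the left side of (3.5) are annihilated by $\partial_t+\frac12\partial_s^2$, derivatives at $t=0$ being one-sided. Thus $\mathcal L(v^2)=0$, where
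$$\mathcal L=\partial_t+\tfrac12\partial_s^2+(M_s/M)\,\partial_s .$$
Differentiating the equation for $\log M$ twice in $s$ gives $\mathcal Lv=-v^2$; compare [12, equation (2.6)]. Hence
$$0=\mathcal L(v^2)=2v\,\mathcal Lv+v_s^2=v_s^2-2v^3 .$$
By (3.4) the right side equals $-2$ at the origin. This proves the theorem.

**Remarks.** (i) Some hypothesis such as consistency is needed, since a constant estimate with value in $D$ is admissible in every $\mathcal C_n$.

(ii) The failure of (2.1) enters only through the function $z$. It lets us change the curvature of the log likelihood without changing the sample size, and so supplies the variable $t$ in (3.5).

*Problem 1.* Let $\theta\in[a,b]$ be the location of a Cauchy distribution. Here $B$ is bounded and the family is regular. The observations $x=\theta,\ \theta\pm1$ give the noncollinear points $(l_x',l_x'')=(0,-2),\ (\pm1,0)$, so the family is not exponential. The Bayes estimate for a prior of full support is consistent, and is admissible among estimates based on $n$ observations. By theorem 1 it is inadmissible in $\mathcal C_n$ for large $n$. No way of varying the prior with $n$ repairs this, so long as consistency is kept.

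*Problem 2.* In the linkage model, three cells have probabilities $(2+\theta)/4$, $(1-\theta)/2$ and $\theta/4$. Let $0<a<b<1$. The functions $\log[(2+\theta)/\theta]$ and $\log[(1-\theta)/\theta]$ are not affinely related, so theorem 1 applies. Three possible outcomes thus suffice for the phenomenon.

## 4. Estimates in exponential families

On a compact interval the linear estimates of [1] may leave the parameter set, so a converse to theorem 1 requires a new construction.

In this section and the next, when (2.1) holds we index the densities by $\eta$. Since $I(\theta)>0$, we may arrange that $\eta$ ranges over $[0,1]$, and that $\theta=g(\eta)$ with $g$ infinitely differentiable and $g'>0$. Since $|T|\le CB$, all moments of $T$ under $p^*$ are finite. Hence $\psi$ is infinitely differentiable on $[0,1]$, and $c_0=\min\psi''>0$.

**THEOREM 2.** *If the family is regular and exponential, there is a uniformly consistent sequence of estimates $\delta_n$, based on $n$ observations, such that $\delta_n$ is admissible in $\mathcal C_n$ for all sufficiently large $n$.*

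**PROOF.** Fix $L\ge1$. Put $w(\eta)=\eta(1-\eta)$ and $\xi^2=L/(n-\frac12)$, and take
$$\pi(d\eta)\propto w(\eta)^{1/\xi^2}d\eta,\qquad\nu(d\eta)=\xi^4w(\eta)^4\rho(\eta)\,\pi(d\eta).$$
For large $n$ we shall find a positive continuous $\rho$ such that, for every sample of every size $k$,
$$(4.1)\qquad G_1(Q_F)>h(F)\ \text{ if }k<n,\qquad G_1(Q_F)<h(F)\ \text{ if }k\ge n .$$

*Step 1. The posterior distributions.* After $k$ observations the posterior density of $\eta$ is strictly log concave, with a mode $m\in(0,1)$. Put $\lambda=k\xi^2w(m)^2$, and substitute $\eta=me^z/\Delta$, where $\Delta=1-m+me^z$. Then
$$\eta-m=w(m)\,\frac{e^z-1}{\Delta},\qquad w(\eta)=w(m)\,\frac{e^z}{\Delta^2},\qquad d\eta=w(\eta)\,dz .$$
The posterior density of $z$ is proportional to $e^{-A/\xi^2}e^z/\Delta^2$. Here, with $\beta(r)=r-1-\log r$,
$$A=\beta\Big(\frac{e^z}\Delta\Big)+\beta\Big(\frac1\Delta\Big)+\lambda\Big(\frac{e^z-1}\Delta\Big)^2\int_0^1(1-r)\,\psi''\big(m+r(\eta-m)\big)\,dr .$$
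We treat $m$, $\lambda$ and $\xi$ as independent variables, with $m$ in the *closed* interval $[0,1]$ and $0\le\lambda\le\lambda_1$. The constant $\lambda_1\ge L$ will be fixed in step 4.

The function $A/z^2$ is infinitely differentiable in $(z,m,\lambda)$, and its value at $z=0$ is $\omega/2$, where
$$\omega=m^2+(1-m)^2+\lambda\psi''(m).$$
Each of its derivatives is $O(e^{C|z|})$ for some $C$, because $e^{-|z|}\le\Delta\le e^{|z|}$. Also $A\ge c\min(z^2,|z|)$, because the logarithms of $e^z/\Delta$ and $1/\Delta$ differ by $z$.

Put $z=\xi u$. For $|\xi|\le1$ we have $A/\xi^2\ge c\min(u^2,|u|)$. The density of $u$ extends to $\xi\le0$, and at $\xi=0$ it is normal with mean 0 and variance $1/\omega$. For any $j$, its derivatives in $(m,\lambda,\xi)$ up to order $j$ are bounded by the density itself times a function
$$K(u)=C(1+|u|)^Ce^{C|\xi u|}.$$
Any given power of $K$ is integrable, with a fixed dominating function, once $|\xi|$ is small.

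*Step 2. Smoothness.* Let $U=(e^{\xi u}-1)/(\xi\Delta)$, so that $\eta-m=\xi w(m)U$. From (2.4) and the definition of $h$,
$$G_1=\xi^4w(m)^4\,\Gamma,\qquad h=\xi^4w(m)^4\,\mathcal A\rho,$$
where
$$\Gamma=\int\frac{\tilde\gamma^2}{\bar p}\,d\mu,\qquad\tilde\gamma=\tfrac12E\{(U-U')^2g[\eta,\eta']\,p[\eta,\eta']\},\qquad\mathcal A\rho=E\{(e^z/\Delta^2)^4\rho(\eta)\}.$$
Primes on $U$ and $\eta$ denote an independent copy, and $g[\cdot,\cdot]$, $p[\cdot,\cdot]$ are divided differences in $\eta$.

We claim that for every $j$, and every infinitely differentiable $\rho$, the functions $\Gamma$ and $\mathcal A\rho$ are of class $C^j$ in $(m,\lambda,\xi)$ for $|\xi|$ small. For $\mathcal A\rho$ this follows from step 1.

For $\Gamma$, note that each derivative of $p[\eta,\eta']$ is bounded by $C(1+|T|)^C(p_\eta+p_{\eta'})$, since $e^{\eta T}$ is monotone in $\eta$. Hence $\tilde\gamma$, $\bar p$ and their derivatives up to order $j$ are bounded by $(1+|T|)^CE[Kp_\eta]$, with $K$ of the form above. A derivative of $\tilde\gamma^2/\bar p$ is a sum of terms, each consisting of $r+1$ such factors divided by $\bar p^{\,r}$, with $r\le j+1$. By Hölder's inequality,
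$$E[Kp_\eta]^{r+1}/\bar p^{\,r}\le E[K^{r+1}p_\eta]\le Cp^* .$$
So we may differentiate under the integral sign, which proves the claim.

Both functions are even in $\xi$, as one sees on replacing $u$ by $-u$. At $\xi=0$,
$$(4.2)\qquad\Gamma=g'(m)^2\psi''(m)/\omega^2,\qquad\mathcal A\rho=\rho(m).$$

*Step 3. Choice of $\rho$.* Let $\Gamma^*$ and $\mathcal A^*\rho$ be the restrictions to $\lambda=Lw(m)^2$, which corresponds to $k=n-\frac12$. By step 2, in the norm of $C^2[0,1]$ and for each fixed smooth $\rho$,
$$\Gamma^*=\rho_0+\xi^2\Gamma_1+O(\xi^4),\qquad\mathcal A^*\rho=\rho+\xi^2\mathcal A_1\rho+O(\xi^4).$$
The coefficients are infinitely differentiable, and $\rho_0>0$ is given by (4.2). With $\rho_1=\Gamma_1-\mathcal A_1\rho_0$ we obtain
$$\Gamma^*-\mathcal A^*(\rho_0+\xi^2\rho_1)=O(\xi^4)\quad\text{in }C^2[0,1].$$

Consider the linear map sending a cubic polynomial $\rho_2$ to the values and first derivatives of $\mathcal A^*\rho_2$ at $m=0$ and $m=1$. As $\xi\to0$ it tends to an invertible map. We can therefore choose $\rho_2$, with coefficients $O(\xi^4)$, so that for $\rho=\rho_0+\xi^2\rho_1+\rho_2$ the function $\Gamma^*-\mathcal A^*\rho$ and its derivative vanish at both endpoints. Its second derivative is $O(\xi^4)$, so
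$$(4.3)\qquad|\Gamma^*-\mathcal A^*\rho|\le C\xi^4w(m)^2 .$$

For small $\xi$ we have $\rho\ge\rho_0/2$. Also, by (4.2) and continuity, $\partial_\lambda(\Gamma-\mathcal A\rho)\le-c$ for all $m$ and all $\lambda\le\lambda_1$. After $k$ observations,
$$\lambda-Lw(m)^2=(k-n+\tfrac12)\,\xi^2w(m)^2 .$$
This is at least $\frac12\xi^2w(m)^2$ in absolute value, so for large $n$ its effect outweighs (4.3). Thus (4.1) holds whenever $\lambda\le\lambda_1$, and in particular for all $k<n$.

*Step 4. Large $\lambda$.* The posterior density of $\eta$ is $e^{-W}$, where $W''\ge c_0k$ and $W'(m)=0$, and it vanishes at both endpoints. Integration by parts gives $E[(\eta-m)W']=1$ and $E[(\eta-m)^3W']=3E(\eta-m)^2$. Therefore
$$(4.4)\qquad E(\eta-m)^2\le(c_0k)^{-1},\qquad E(\eta-m)^4\le3(c_0k)^{-2}.$$
By lemma 2, $G_1\le C_1\xi^4w(m)^4/\lambda^2$, where $C_1$ depends only on the family. For $\lambda\ge1$ and small $\xi$ we also have
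$$Ew(\eta)\ge w(m)-(c_0k)^{-1/2}\ge w(m)/2,$$
so that $h\ge\xi^4w(m)^4\min\rho_0/32$. The function $\rho_0$ does not depend on $\lambda_1$. We may thus fix $\lambda_1\ge L$ with $C_1/\lambda_1^2<\min\rho_0/32$. Then (4.1) holds for $\lambda>\lambda_1$ too.

*Step 5. Admissibility.* Let $v_k$, $G^{(k)}$ and $h^{(k)}$ be the posterior variance of $\theta$ and the values of $G_1$ and $h$ after $k$ observations. The process $v_k+\sum_{i<k}G^{(i)}$ is a martingale with bounded increments. Hence every procedure in $\mathcal C_n$ satisfies
$$\int R\,d\pi+\int E_\theta N\,d\nu\ \ge\ v_0+E\sum_{k<N}\big(h^{(k)}-G^{(k)}\big),$$
with equality only if its estimate is the posterior mean. By (4.1) the right side is minimized only by $N=n$ almost surely. Let $\delta_n$ be the posterior mean after $n$ observations. A procedure in $\mathcal C_n$ whose risk nowhere exceeds that of $\delta_n$ must then agree with $\delta_n$ almost surely. By (i) it does so under every $\theta$. Thus $\delta_n$ is admissible.

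*Step 6. Consistency.* For $k=n$, let $\bar T$ be the sample mean of $T$. The mode satisfies
$$\bar T=\psi'(m)-\frac1{n\xi^2}\Big(\frac1m-\frac1{1-m}\Big),\qquad n\xi^2\ge L .$$
If $\eta$ is the true value and $|m-\eta|>\epsilon$, it follows that $|\bar T-\psi'(\eta)|\ge c_0\epsilon-1/(L\epsilon)$. By (4.4), $|\delta_n-g(m)|\le Cn^{-1/2}$, with $C$ independent of $L$. Now let $L=L_n$ tend to infinity so slowly that steps 1–5 remain applicable. Chebyshev's inequality gives uniform consistency.

**COROLLARY 1.** *A regular family is exponential if and only if it has a consistent sequence of fixed sample estimates $\delta_n$ which are admissible in $\mathcal C_n$ for infinitely many $n$.*

**PROOF.** Combine theorems 1 and 2.

## 5. Minimax estimates

The estimates of [1] are minimax as well as admissible. This second property is lost in every regular family on a compact interval.

**THEOREM 3.** *Let the family be regular, and let the loss be $(d-\theta)^2/q(\theta)$ with $q$ positive and continuous on $D$. For all sufficiently large $n$, some procedure with $n-1\le N\le2n$ and $E_\theta N<n$ on $D$ has maximum risk strictly below the minimax risk for samples of size $n$.*

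**PROOF.** Let $r_n$ be the minimax risk for samples of size $n$. By weak compactness it is attained by some $\delta_n$. Under (i)–(iii) the maximum likelihood estimate is uniformly consistent. So $r_n\to0$ and $\delta_n$ is consistent. If the family is not exponential, theorem 1 and the continuity of the risk finish the proof.

Let the family be exponential. The maximum likelihood estimate of $\eta$ errs by at most $|\bar T-\psi'(\eta)|/c_0$, so $r_n=O(1/n)$. Suppose the theorem fails for infinitely many $n$. For these $n$ apply lemma 1 with $r=r_nq$ and $k=n$.

*Step 1. The prior near its largest point.* Let $\eta_n$ be the largest point of the support of $\pi_n$. Since $\delta_n\le g(\eta_n)$, the risk bound at $\eta=1$ gives $\eta_n\to1$. With $k_n^2=n\psi''(\eta_n)$ put
$$u=k_n(\eta-\eta_n),\qquad g_n(u)=k_n\frac{g(\eta)-g(\eta_n)}{g'(\eta_n)},\qquad Z=\frac{\sum_{i\le n} T(X_i)-n\psi'(\eta_n)}{k_n}.$$
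Then $g_n(u)\to u$ uniformly for bounded $u$, and $c|u|\le|g_n(u)|\le C|u|$. Along parameter values for which $u\le0$ converges, $Z$ is asymptotically normal with mean $u$ and variance 1.

Let $\Pi_{n,z}$ be the posterior distribution of $u$ given $Z=z$, defined for all real $z$ by $\Pi_{n,z}\propto e^{zu}\Pi_{n,0}$. It lives on $u\le0$. Let $d_n(z)=\int g_n\,d\Pi_{n,z}$, a nonpositive and nondecreasing function. We have
$$(5.1)\qquad E_u[d_n(Z)-g_n(u)]^2\le k_n^2\,g'(\eta_n)^{-2}\,r_n\,q(g(\eta)),$$
with equality on the support of $\pi_n$. Along a subsequence the right side tends to a finite constant $\bar r$, uniformly for bounded $u$.

Taking $u=0$ shows that $d_n(z)^2P_{u=0}(Z\le z)$ is bounded. So for each $z$ the sequence $d_n(z)$ is bounded, and $\Pi_{n,z}$ is tight. Consequently $\int e^{zu}d\Pi_{n,0}=1/\int e^{-zu}d\Pi_{n,z}$ is bounded for each $z$. Along a further subsequence, $\Pi_{n,z}\to\Pi_z\propto e^{zu}\Pi_0$ with all exponential moments. Also $d_n(z)\to d(z)=\int u\,d\Pi_z$, uniformly for bounded $z$.

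Let $W$ be standard normal, and put $\varrho(u)=E[d(u+W)-u]^2$. Along convergent sequences of values $u\le0$, the left side of (5.1) tends to $\varrho(u)$. To check uniform integrability, note that $d_n$ is uniformly bounded on $[0,\infty)$, and that the likelihood ratio of $u$ to $u-1$ is at most $Ce^Z$. Hence, for $A>0$,
$$E_u[d_n(Z)^2;\ Z<-A]\le Ce^{-A}E_{u-1}d_n(Z)^2\le C'e^{-A}.$$

Thus $\varrho\le\bar r$ on $u\le0$, with equality on the support of $\Pi_0$. Since $d$ is bounded on $[0,\infty)$, $\varrho$ is finite on the whole line, and so is real analytic. It is not constant, because $d\le0$ implies $\varrho(u)\ge u^2$ for $u>0$. The support of $\Pi_0$ therefore has no finite limit point. Nor is it a single point, for then $d$ would be constant and $\varrho$ unbounded on $u\le0$. Let $\Delta>0$ be the gap between its two largest points.

*Step 2. A profitable second sample.* Let $u$ have distribution $\Pi_z$, with variance $v$ and third central moment $\mu_3$. As $z\to\infty$, the second and fourth central moments tend to zero, and $\mu_3/v\to-\Delta$. With $W$ independent of $u$, put $Y=u-d(z)+W$ and $\phi=Y-\frac12\Delta Y^2$. Then
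$$\frac{\operatorname{Cov}(u,\phi)}{v}=1-\frac{\Delta\mu_3}{2v}\to1+\tfrac12\Delta^2,\qquad\operatorname{Var}\phi\to1+\tfrac12\Delta^2 .$$
We may therefore fix $z$ so that
$$(5.2)\qquad\operatorname{Cov}(u,\phi)^2/\operatorname{Var}\phi>v^2 .$$

Choose $f\in\mathcal S$ corresponding to a value $T\ge\psi'(1)$. Then $f$ is largest at $\eta=1$. By the central limit theorem there are $F_n\in\mathcal S_{n-1}$ such that the samples $F_n+f\in\mathcal S_n$ have $Z\to z$. Under both $Q_{F_n}$ and $Q_{F_n+f}$ the distribution of $u$ tends to $\Pi_z$, with all moments.

Since $f$ is largest at $\eta=1$, where $Q_{F_n}$ concentrates, we have $h(F_n+f)\le(1+o(1))h(F_n)$. Now (2.3), (2.2) and lemma 2, with $I(b)=\psi''(1)/g'(1)^2$, give
$$(5.3)\qquad G_n(Q_{F_n+f})\le(1+o(1))\,n\,G_1(Q_{F_n})\sim\frac{g'(1)^2}{n\psi''(1)}\,v^2 .$$

On the other hand, let $Z'$ be the value of $Z$ in a second sample of size $n$. Given the parameter, $Z'$ has mean $O(|u|)$ and bounded central moments. So under $Q_{F_n+f}$ the pair $(u,Z')$ converges to $(u,u+W)$, with all moments. Let $\phi_n$ be $\phi$ with $Z'-d(z)$ in place of $Y$. By the Schwarz inequality,
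$$G_n(Q_{F_n+f})\ge\frac{\operatorname{Cov}(\theta,\phi_n)^2}{\operatorname{Var}\phi_n}\sim\frac{g'(1)^2}{n\psi''(1)}\cdot\frac{\operatorname{Cov}(u,\phi)^2}{\operatorname{Var}\phi}.$$
In view of (5.2), this contradicts (5.3).

*Problem 3.* Let the observations be normal with variance 1 and mean $\theta$. On the whole line the sample mean is minimax in $\mathcal C_n$ [1], [3]. If $\theta$ is known to lie in $[a,b]$, theorem 3 shows that for large $n$ no fixed sample estimate is minimax in $\mathcal C_n$. By theorem 2 there are nevertheless consistent ones which are admissible. The same two conclusions hold for the Poisson, chi-square and binomial problems of [1], when the parameter is confined to a compact subinterval of its range.

**Remarks.** (i) Theorems 1 and 3 are existence theorems. Their proofs give no bound on how large $n$ must be, nor on the size of the improvement.

(ii) The estimates of theorem 2 are shown to be consistent; we do not claim that they are asymptotically efficient.

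(iii) The five problems of [1] show that theorem 3 does not extend to open parameter intervals. We have not determined whether theorem 1 extends to open intervals, or to several parameters.
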